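\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\isun}{i\,su(N)}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Way-points reached with finite accuracy in quantum control:\\
fidelity threshold and optimal number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The control of an $N$-level quantum system is known to be non-singular as soon as
its propagator visits a suitable finite list of ``way-points''. We ask how
accurately the way-points have to be reached, and how many are needed at a given
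accuracy, if the visits alone are to guarantee non-singularity, whatever the
evolution between them. When the visits have worst-case fidelity at least
$\cos^2\delta$, a list valid for all nonzero zero-trace dipoles exists if and only
if $\cos^2\delta>1/2$, in every dimension. Its minimal length is of order
$N^2(\cos 2\delta)^{-\Theta(N^2)}$, and equals
$N^2\exp\big((8/\pi^2+o(1))N^2\delta^2\big)$ when $\delta\to0$ and
$N\delta\to\infty$. In the same regime we find the exact constant for a known
dipole whose operator norm is comparable to its root-mean-square eigenvalue.

\medskip\noindent
\textbf{Keywords} quantum control $\cdot$ singular control $\cdot$ way-points
$\cdot$ gate fidelity $\cdot$ free commutator
\end{abstract}

\section{Introduction}

A field that drives a quantum system can be corrected to first order in every
direction only if it is a non-singular point of the map from controls to
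propagators. Much of the analysis of control landscapes rests on this
property~\cite{RHR}. It can fail~\cite{FS,WDHR}, and it is difficult to verify
when the Hamiltonian is poorly known.

We work with $N\ge2$ levels and a real field $\epsilon(t)$. The propagator solves
\begin{equation}\label{eq:schr}
i\frac{\partial}{\partial t}U(t)=\big(H_0-\epsilon(t)\mu\big)U(t),\qquad U(0)=I_N .
\end{equation}
Here $H_0$ is Hermitian and the dipole $\mu$ is a nonzero element of $\isun$, the
real space of zero-trace Hermitian matrices, which has dimension $d=N^2-1$. A
variation $v(t)$ of the field changes $U(T)$ to first order by
$iU(T)\int_0^T v(t)\hmu(t)\,dt$, where
\[
\hmu(t)=U^*(t)\mu U(t).
\]
Leaving aside the global phase, the control is therefore non-singular exactly
when the matrices $\hmu(t)$ span $\isun$.

Ho, Rabitz and Turinici~\cite{HRT} showed that this spanning property can be
enforced by sending $U(t)$ through finitely many prescribed unitaries, which they
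called way-points. They also showed that a single list can serve for all dipoles,
and proposed to use such a list in the laboratory when $\mu$ is unknown. An
experiment, however, reaches a prescribed propagator only approximately. How much
error can the way-points tolerate, and what is the cost of this error in the
length of the list?

We answer this question for guarantees that, like those of~\cite{HRT}, use only
the points visited. A list valid for all dipoles exists exactly when the
worst-case fidelity of the visits is guaranteed to exceed $1/2$ by a fixed margin
(Theorem~\ref{thm:threshold}). For infidelities that are small but large compared
to $N^{-2}$ we obtain the length of the shortest list with the exact constant in
the exponent, both for a known dipole without outlying eigenvalues
(Theorem~\ref{thm:dep}) and for an arbitrary unknown dipole
(Theorem~\ref{thm:indep}). Theorem~\ref{thm:uniform} gives bounds that match up to
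absolute constants, in the exponent and in the prefactor, for all dimensions and
all fidelities above the threshold.

\section{Motivation: from exact to approximate way-points}

Three kinds of lists appear in~\cite{HRT}: one of length $2N^2-2N$ for a known
dipole, an explicit one for dipoles with nonzero off-diagonal entries, and one of
unspecified length, obtained by compactness, for all dipoles. Finite groups with
the last property had been studied in Hamiltonian simulation by Wocjan,
R\"otteler, Janzing and Beth~\cite{WRJB} under the name of transformers. A
different route to non-singularity, through generic inputs, is due to
Sontag~\cite{Son}. Since spanning is an open condition, each of the above lists
survives errors that are small enough. We are not aware of earlier work that
determines how large the errors can be or how the length must grow with them.

We write $\tau=\frac1N\Tr$, $\|X\|_1=\tau(|X|)$, $\|X\|_2=\tau(X^*X)^{1/2}$, and
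$\|X\|$ for the operator norm. For $0\le\delta<\pi/2$ let
\[
\Ball(U,\delta)=\{e^{i\varphi}Ue^{iX}\ |\ \varphi\in\RR,\ X=X^*,\ \|X\|\le\delta\}.
\]
The same set is obtained with $e^{iX}$ on the left of $U$. The numerical range of
a unitary matrix is the convex hull of its spectrum, so that
\[
V\in\Ball(U,\delta)\iff \min_{|\psi|=1}|\langle U\psi,V\psi\rangle|^2\ge\cos^2\delta .
\]
The minimum is the worst-case fidelity, a usual figure of merit for gates subject
to uncertainty, see e.g.~\cite{KLR}.

\begin{defn}
A list $U_1,\dots,U_m\in SU(N)$ is \emph{$\delta$-tolerant for $\mu$} if the
matrices $V_k^*\mu V_k$ span $\isun$ for every choice of $V_k\in\Ball(U_k,\delta)$.
We denote by $m(\mu,\delta)$ the least length of such a list, and by $m_N(\delta)$
the least length of a list that is $\delta$-tolerant for all nonzero
$\mu\in\isun$. These numbers are infinite if there is no such list.
\end{defn}

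Both numbers are nondecreasing in $\delta$, and $d\le m(\mu,\delta)\le m_N(\delta)$.
We study them through the functions
\[
f_{Z,\mu}(U)=\tau(ZU^*\mu U),\qquad Z,\mu\in\isun,
\]
which do not depend on the phase of $U$. Unless stated otherwise, $\PP$ and $\EE$
refer to a Haar distributed $U\in SU(N)$. Schur orthogonality gives
\begin{equation}\label{eq:schur}
\EE f_{Z,\mu}f_{A,B}=\tau(ZA)\,\tau(\mu B)/d .
\end{equation}

\begin{lemma}\label{lem:crit}
The following are equivalent.
\begin{enumerate}
\item[(i)] The list $U_1,\dots,U_m$ is $\delta$-tolerant for $\mu$.
\item[(ii)] For each nonzero $Z\in\isun$ there is a $k$ such that $f_{Z,\mu}$ has no
zero in $\Ball(U_k,\delta)$.
\item[(iii)] The matrices $U^*(t)\mu U(t)$ span $\isun$ along every continuous path
in $U(N)$, with any initial point, that meets all the sets $\Ball(U_k,\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A family fails to span exactly when some $Z\ne0$ is orthogonal to it, so (i) and
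(ii) are equivalent. Clearly (i) implies (iii). Suppose that (ii) fails for $Z$.
The function $X\mapsto\tau(ZX)$ on the unitary orbit of $\mu$ is a component of
the moment map of a torus action, so its level sets are connected~\cite{Ati}. The
stabilizer of $\mu$ in $U(N)$ is connected too. Thus the zero set of $f_{Z,\mu}$
is a connected real algebraic set, and it contains a path that meets all the
$\Ball(U_k,\delta)$. This contradicts (iii).
\end{proof}

\begin{rem}\label{rem:scope}
Our upper bounds give sufficient conditions for the non-singularity
of~\eqref{eq:schr}, for any $H_0$ and any field. Controllability is needed only to
make the visits possible. Our lower bounds say that no shorter list has
property~(iii). They do not assert that the offending path
solves~\eqref{eq:schr} with a constant $H_0$.
\end{rem}

\section{The fidelity threshold}

Let $n=\lfloor N/2\rfloor$ and let $S=\operatorname{diag}(I_n,-I_n)$, completed by
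a zero row and column when $N$ is odd.

\begin{thm}\label{thm:threshold}
Let $N\ge2$. If $\delta\ge\pi/4$ then $m(S,\delta)=m_N(\delta)=\infty$. If
$0\le\delta<\pi/4$ then
\begin{equation}\label{eq:threshold}
\Big(\frac{\tan2\delta}{\sqrt e}\Big)^{n(n+1)}\le m(S,\delta)\le m_N(\delta)
\le\Big(1+\frac{2\pi}{\pi/4-\delta}\Big)^{N^2}.
\end{equation}
\end{thm}

We first bound the derivatives of $f=f_{Z,\mu}$. Put $C_f(U)=i[Z,U^*\mu U]$. Along
a path with $\dot U=iUX$, $X=X^*$, we have $\dot f=\tau(XC_f)$.

\begin{lemma}\label{lem:bern}
Let $M=\max|f|$. Along such a path
\begin{equation}\label{eq:bern}
\|C_f\|_1^2+4f^2\le4M^2,\qquad \|\dot C_f\|_1\le4M\|X\| .
\end{equation}
Moreover $f$ has no zero in $\Ball(U,\delta)$ if
\begin{equation}\label{eq:nozero}
|f(U)|>\delta\|C_f(U)\|_1+2\delta^2M,
\end{equation}
and it has a zero there if
\begin{equation}\label{eq:zero}
|f(U)|\le\delta\|C_f(U)\|_1-2\delta^2M .
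\end{equation}
\end{lemma}

\begin{proof}
For $Y$ Hermitian with $\|Y\|\le1$, the function $\phi(t)=f(Ue^{itY})$ is a real
exponential sum with frequencies in $[-2,2]$, bounded by $M$. The
Bernstein--Szeg\H{o} inequality for functions of exponential
type~\cite[\S11.4]{Boas} gives $\phi'(0)^2+4\phi(0)^2\le4M^2$. The choice
$Y=\operatorname{sign}C_f(U)$ yields the first inequality. For fixed $Y$ it follows
that $\tau(YC_f)=f_{i[Y,Z],\mu}$ is bounded by $2M$. Applying the first inequality
to this new function gives the second one. In particular $|\phi''|\le4M$. The last
two assertions follow from Taylor's formula, with
$Y=\pm\operatorname{sign}C_f(U)$ in the case of~\eqref{eq:zero}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\emph{Upper bound.} Let $\eta=\pi/4-\delta>0$. Among the Hermitian matrices of norm
at most $\pi$ take a maximal family $X_k$ with mutual distances at least $\eta$. By
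comparison of volumes it has at most $(1+2\pi/\eta)^{N^2}$ elements. Let $U_k$ be
$e^{iX_k}$, normalized by a phase.

Let $Z,\mu\neq0$, so that $M>0$ by~\eqref{eq:schur}. The maximum of $|f|$ is
attained at some $e^{iY}$ with $\|Y\|\le\pi$, and $\|Y-X_k\|<\eta$ for some $k$.
If $f$ vanished in $\Ball(U_k,\delta)$, a path of length less than
$\eta+\delta=\pi/4$ in operator norm would join $e^{iY}$ to a zero of $f$. Along
this path $\arcsin(f/M)$ changes by $\pi/2$. But by~\eqref{eq:bern} its change is
at most twice the length (differentiate $\arcsin(f/M')$ and let $M'\downarrow M$).
Hence Lemma~\ref{lem:crit}(ii) holds.

\emph{Lower bound.} Take $\mu=S$, fix $U$ and $Z$, and let $G$ be the $n\times n$
block of $\tilde Z=UZU^*$ in position $(1,2)$. For $W\in U(n)$ put
\[
J=\begin{pmatrix}0&W\\W^*&0\end{pmatrix},\qquad X=-iSJ,
\]
where $J$ is completed by zeros if $N$ is odd. Then $X$ is Hermitian, $\|X\|=1$
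and $e^{-itX}Se^{itX}=S\cos2t+J\sin2t$. Therefore
\[
Nf_{Z,S}(e^{itX}U)=\Tr(\tilde ZS)\cos2t+2\operatorname{Re}\Tr(W^*G)\sin2t .
\]
We can choose $W$ so that $\Tr(W^*G)=\pm\Tr|G|$, with either sign. Thus, for
$\delta\le\pi/4$, the function $f_{Z,S}$ has a zero in $\Ball(U,\delta)$ unless
\begin{equation}\label{eq:miss}
2\Tr|G|\,\sin2\delta<|\Tr(\tilde ZS)|\cos2\delta .
\end{equation}
This cannot hold at $\delta=\pi/4$, which proves the first assertion.

Let $0<\delta<\pi/4$ and draw $Z$ from the density proportional to $e^{-\Tr Z^2/2}$
on $\isun$. For fixed $U$ the entries of $G$ are independent standard complex
Gaussians, and $\Tr(\tilde ZS)=\sqrt{2n}\,g$ with $g$ a standard real Gaussian
independent of $G$. Let $r_n,\dots,r_1$ be the diagonal entries of the triangular
factor in the QR decomposition of $G$. They are independent, $r_j$ has density
$2r^{2j-1}e^{-r^2}/(j-1)!$, and $\Tr|G|\ge\sum r_j$. With $\nu=n(n+1)$, Dirichlet's
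integral gives
\[
\PP(\Tr|G|\le x)\le\frac{x^\nu}{\nu!}\prod_{j=1}^n\frac{(2j)!}{j!}
\le\frac{(\sqrt{2n}\,x)^\nu}{\nu!}.
\]
Since $\EE g^\nu/\nu!=2^{-\nu/2}/(\nu/2)!\le(e/\nu)^{\nu/2}$, the probability
of~\eqref{eq:miss} is at most
\[
(n\cot2\delta)^\nu\,\EE g^\nu/\nu!\le(\sqrt e\cot2\delta)^\nu .
\]
For a $\delta$-tolerant list, every $Z\ne0$ satisfies~\eqref{eq:miss} at one of the
way-points. Hence $m(\sqrt e\cot2\delta)^\nu\ge1$.
\end{proof}

\begin{rem}
Suppose that accuracy is measured instead by $|\tau(U_k^*V)|\ge F$. Then a finite
list valid for all dipoles exists if and only if $F>1-(2-\sqrt2)/N$. Indeed, let
$F=1-(2-2\cos\delta)/N$ with $\delta<\pi/4$. After a change of phase the
eigenangles of $U_k^*V$ satisfy $\sum(1-\cos\theta_j)\le2-2\cos\delta<1$. Hence
$|\theta_j|<\pi/2$ and
$2\cos\frac{\theta_{\max}-\theta_{\min}}2\ge\cos\theta_{\max}+\cos\theta_{\min}\ge2\cos\delta$,
so $V\in\Ball(U_k,\delta)$. Conversely, for $\mu=\operatorname{diag}(1,-1,0,\dots,0)$
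the above argument with $1\times1$ blocks reaches a zero by a rotation $e^{itX}$
of trace $N-2+2\cos t\ge N-2+\sqrt2$.
\end{rem}

\section{Dipole dependent way-points}

The bounds~\eqref{eq:threshold} say little when the errors are small. We now
consider sequences of pairs $(N,\delta)$ such that
\begin{equation}\label{hyp:regime}
\delta\to0,\qquad N\delta\to\infty .
\end{equation}
The dipole enters through a single function of its spectrum,
\[
\Gamma(\mu)=\frac{\EE\,\|\mu-U^*\mu U\|_1}{\|\mu\|_2}.
\]

\begin{thm}\label{thm:dep}
Along a sequence satisfying~\eqref{hyp:regime}, let the nonzero dipoles
$\mu\in\isun$ satisfy $\|\mu\|\le K\|\mu\|_2$ for a fixed $K$, and
$\Gamma(\mu)\to\gamma_0$. Then
\[
m(\mu,\delta)=N^2\exp\Big(\big(\tfrac12\gamma_0^2+o(1)\big)N^2\delta^2\Big).
\]
\end{thm}

\begin{rem}
We have $\gamma_0\ge1/K$, because
$2\|\mu\|_2^2=\EE\|\mu-U^*\mu U\|_2^2\le2\|\mu\|\,\EE\|\mu-U^*\mu U\|_1$. If the
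spectra tend to a semicircle law, so do those of $\mu-U^*\mu U$, with twice the
variance, and $\frac12\gamma_0^2=64/(9\pi^2)$.
\end{rem}

The proof takes the rest of this section. Inequalities are understood to hold from
some term of the sequence on, uniformly in $Z$, in the dipoles considered and in
the list. The letter $\kappa$ denotes positive constants that depend only on the
fixed parameters.

\subsection{Preliminaries}

Give $SU(N)$ the bi-invariant metric in which $iUX$ has length $\|X\|_2$. Its Ricci
curvature is $N^2/2$. Let $\Delta$ be the Laplacian and $P_t=e^{t\Delta}$. The
gradient of $f=f_{Z,\mu}$ is $iUC_f(U)$. With $g=f_{A,B}$, the value of the Casimir
operator in the adjoint representation and an integration by parts give
\begin{equation}\label{eq:eigen}
\Delta f=-2N^2f,\qquad \EE\,\tau(C_fC_g)=2N^2\,\EE fg .
\end{equation}
The map $U\mapsto C_g(U)$ is $4\|A\|\|B\|$-Lipschitz for the norm $\|\cdot\|_2$.

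We use the following known results. The first three are consequences of the
curvature bound, see~\cite[Chapter~5]{BGL}.
\begin{enumerate}
\item[(F1)] (Concentration.) If $F$ is $1$-Lipschitz then
$\PP(|F-\EE F|\ge r)\le2e^{-N^2r^2/4}$.
\item[(F2)] (Hypercontractivity.) $\|P_tF\|_{L^q}\le\|F\|_{L^p}$ if $1<p<q$ and
$q-1\le e^{N^2t}(p-1)$. With $e^{N^2t}=3$ and~\eqref{eq:eigen} this gives
$\|f\|_{L^{2p}}\le9\|f\|_{L^p}$ for $p\ge2$.
\item[(F3)] (Wang's Harnack inequality~\cite{Wang}.) For $F\ge0$, $p>1$ and $t>0$,
\[
P_tF(V)\le\big(P_t(F^p)(U)\big)^{1/p}\exp\frac{\operatorname{dist}(U,V)^2}{4(p-1)t}.
\]
\item[(F4)] (Barvinok~\cite[Corollary~1.5]{Bar}.) A matrix coefficient $f$ of a real
$d$-dimensional representation of a compact group satisfies
$\max|f|\le\binom{d+k-1}{k}^{1/2k}\|f\|_{L^{2k}}$ for all integers $k\ge1$.
\item[(F5)] (Nets.) Consider a family of subsets of $SU(N)$ indexed by $x\in\RR^r$
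and defined by three inequalities $\phi_j(x,U)\ge0$, where the $\phi_j$ are
continuous and are polynomials in $x$ of degree at most $D$, $D\ge2$. By Warren's
bound on sign patterns its Vapnik--Chervonenkis dimension is
$O(r\log D)$~\cite{GJ,War}. Hence, for $0<\theta<1/2$, some set of
$O\big(r(\log D)\theta^{-1}\log\theta^{-1}\big)$ points meets every member of
measure at least $\theta$~\cite{BEHW,HW}. The constants are absolute.
\end{enumerate}

In view of~\eqref{eq:nozero} and~\eqref{eq:zero}, we need to know which $Z$ make
$\|C_f\|_1$ largest at a typical point. We deduce this from the description of the
free commutator by Nica and Speicher~\cite{NS}.

\begin{lemma}\label{lem:free}
Fix $K$. As $N\to\infty$, uniformly over $A,B\in\isun$ with $\|A\|_2=\|B\|_2=1$ and
$\|A\|,\|B\|\le K$,
\[
\EE\|[A,U^*BU]\|_1\le\Gamma(B)+o(1),\qquad \EE\|[S,U^*BU]\|_1=\Gamma(B)+o(1),
\]
\[
\Gamma(B)\le4/\pi+o(1),\qquad \Gamma(S)=4/\pi+o(1).
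\]
\end{lemma}

\begin{proof}
Passing to subsequences, we may assume that the spectral distributions of $A$ and
$B$ converge. By asymptotic freeness~\cite{Voi} and polynomial approximation of
$|x|$, it suffices to prove the following. Let $a,a',b,b'$ be free bounded
self-adjoint variables of mean $0$ and variance $1$, with $a'$ distributed as $a$
and $b'$ as $b$. Put $c=i[a,b]$, $\alpha=a-a'$, $\beta=b-b'$. Then
\begin{equation}\label{eq:free}
\tau|c|\le\tau|\beta|\le4/\pi,
\end{equation}
with equality on the left if $a$ is a symmetric Bernoulli variable, and on the
right if $b$ is.

The equality cases are known. If $a$ is symmetric Bernoulli, $c$ is distributed as
$\beta$~\cite[Application~1.3]{NS}. If $b$ is, $\beta$ has the arcsine law on
$[-2,2]$, whose absolute mean is $4/\pi$.

For a bounded self-adjoint $x\neq0$ let $\psi_x(v)=\tau\big(vx^2/(1-vx^2)\big)$. This
is an increasing analytic diffeomorphism of $(-\infty,0)$ onto an interval
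$(-r_x,0)$ with $r_x\le1$. Call its inverse $\chi_x$. We have
\begin{equation}\label{eq:abs}
\tau|x|=-\frac2\pi\int_0^\infty\psi_x(-y^{-2})\,dy .
\end{equation}
The index $0$ will refer to the arcsine law, for which $1+\psi_0(v)=(1-4v)^{-1/2}$
and $r_0=1$.

We first show that $\psi_\alpha\ge\psi_0$. Let $F_x(z)=1/\tau((z-x)^{-1})$. Since $a$
has variance $1$, we have $\im F_a(z)\le\im z+1/\im z$ in the upper half-plane. By
subordination there is a unique pair of analytic self-maps $\omega_1,\omega_2$ of
this half-plane, asymptotic to $z$ at $i\infty$, with
\[
F_\alpha(z)=F_a(\omega_1(z))=F_{-a}(\omega_2(z))=\omega_1(z)+\omega_2(z)-z ;
\]
see~\cite[Chapter~3]{MS} for both facts. Uniqueness gives
$\omega_2(z)=-\overline{\omega_1(-\bar z)}$. Thus $w=\im\omega_1(iy)$ satisfies
$\im F_\alpha(iy)=2w-y\le w+1/w$, whence $2w-y\le\sqrt{y^2+4}$. The law of $\alpha$
being symmetric,
\[
1+\psi_\alpha(-y^{-2})=\frac{y}{\im F_\alpha(iy)}\ge\frac y{\sqrt{y^2+4}}=1+\psi_0(-y^{-2}).
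\]
In the same way $\psi_\beta\ge\psi_0$, and~\eqref{eq:abs} gives the right
inequality in~\eqref{eq:free}. We also obtain $\chi_\alpha\le\chi_0<0$ and
$\chi_\beta\le\chi_0<0$ wherever these are defined.

By~\cite[Corollary~1.4]{NS}, near $z=0$,
\[
\chi_c(z)=\frac{4}{z(2+z)(1+z)^2}\,R_a^{-1}(z/2)\,R_b^{-1}(z/2),
\]
where $R_x$ is the generating series of the even free cumulants of $x$ and the
inverses are taken under composition. Replacing $a$, $b$ or both by symmetric
Bernoulli variables gives the corresponding formulas for $\chi_\beta$,
$\chi_\alpha$ and $\chi_0$. Hence
\[
\chi_c\,\chi_0=\chi_\alpha\,\chi_\beta .
\]
By analyticity this holds on $(-r,0)$ with $r=\min(r_c,r_\alpha,r_\beta)$, and there
$\chi_c\le\min(\chi_\alpha,\chi_\beta)$. One of these three functions tends to
$-\infty$ at $-r$, so $\chi_c$ does, that is, $r=r_c$. Therefore
$\psi_c\ge\psi_\beta$ on all of $(-\infty,0)$, and~\eqref{eq:abs} gives the left
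inequality in~\eqref{eq:free}.
\end{proof}

\subsection{Short lists are not tolerant}

Given a short list, we construct a $Z$ that is close to a random conjugate of $S$
and for which $f_{Z,\mu}$ is small at every way-point. This is a discrepancy
problem of the kind solved by Spencer~\cite{Spe} and Gluskin~\cite{Glu}. We borrow
from Lovett and Meka~\cite{LM} the idea of a random walk that freezes each
constraint when it becomes tight, and apply it to Brownian motion on the orbit
of $S$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:dep}]
Normalize $\|\mu\|_2=1$. Fix $0<\gamma<\gamma_0$ and $0<\eta<1$, and put
$h=\gamma\delta$, $\Lambda=N^2h^2$. Then $\Lambda\to\infty$ and $\Lambda=o(N^2)$. It
suffices to show that a list of length $m\le N^2e^{(1-\eta)\Lambda/2}$ is not
$\delta$-tolerant for $\mu$. Write $\mu_k=U_k^*\mu U_k$.

Let $V_t$ be the diffusion on $SU(N)$ with generator $\Delta$, started from Haar
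measure, and let $Z_t=V_tSV_t^*$. In this proof $\PP$ and $\EE$ refer to this
process. We have $dZ_t=\sqrt2\,i[dW_t,Z_t]-2N^2Z_t\,dt$, with $W$ a standard
Brownian motion in $(\isun,\|\cdot\|_2)$. Hence
\begin{equation}\label{eq:duhamel}
Z_1=e^{-2N^2}Z_0+\int_0^1w(t)\,i[dW_t,Z_t],\qquad w(t)=\sqrt2\,e^{-2N^2(1-t)},
\end{equation}
and $\int_0^1w^2\le1/(2N^2)$. The matrix $c_k(t)=i[Z_t,\mu_k]$ satisfies
$\|c_k(t)\|_2\le2$, and up to conjugation it has the law of $i[S,U^*\mu U]$.
By~\eqref{eq:schur}, \eqref{eq:eigen}, Lemma~\ref{lem:free} and (F1), for each $k$
and $t$,
\begin{equation}\label{eq:typical}
\PP\big(\|c_k(t)\|_2^2>2+\eta\big)\le e^{-\kappa N^2},\qquad
\PP\big(\|c_k(t)\|_1<\tfrac12(\gamma+\gamma_0)\big)\le e^{-\kappa N^2}.
\end{equation}

We now remove some directions from the noise in~\eqref{eq:duhamel}, leaving the
process $Z_t$ in the integrand unchanged:
\[
Y_t=\int_0^tw(s)\,i[\Pi_s\,dW_s,Z_s],\qquad
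y_k(t)=\tau(Y_t\mu_k)=\int_0^tw(s)\,\tau\big((\Pi_sc_k(s))\,dW_s\big).
\]
The index $k$ is \emph{frozen} from the first time that $|y_k|=h$, and $\Pi_s$ is the
orthogonal projection of $\isun$ onto the subspace orthogonal to the $c_k(s)$ with
$k$ frozen at time $s$. This defines $Y$ by induction over at most $m$ stopping
times. A frozen $y_k$ stays constant, so $|y_k(1)|\le h$ for all $k$.

The quadratic variation of $y_k$ satisfies
\[
N^2\langle y_k\rangle_1\le N^2\int_0^1w^2\|c_k\|_2^2\,dt
\le1+\frac\eta2+4N^2\int_0^1w^2\,\mathbf 1_{\{\|c_k\|_2^2>2+\eta\}}\,dt .
\]
By~\eqref{eq:typical} and Markov's inequality this exceeds $1+\eta$ with probability
at most $4\eta^{-1}e^{-\kappa N^2}$. The exponential inequality for continuous
martingales now bounds the number $n_F$ of indices frozen by time $1$:
\[
\EE\,n_F\le m\Big(2e^{-\Lambda/(2+2\eta)}+4\eta^{-1}e^{-\kappa N^2}\Big)=o(N^2),
\]
because $1/(1+\eta)>1-\eta$. The projection $I-\Pi_s$ has rank at most $n_F$, and
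$\|[X,Z_s]\|_2\le2\|X\|_2$. By It\^o's isometry,
\[
\EE\|Z_1-e^{-2N^2}Z_0-Y_1\|_2^2\le4\,\EE\,n_F\int_0^1w^2=o(1).
\]
Since also $me^{-\kappa N^2}\to0$, there is a realization in which
$\|Y_1-Z_1\|_2=o(1)$ and $\|c_k(1)\|_1\ge\frac12(\gamma+\gamma_0)$ for all $k$.

Take $Z=Y_1$, which is nonzero, and $f=f_{Z,\mu}$. By the Cauchy--Schwarz
inequality, $M\le\|Z\|_2\le2$ and $\|C_f(U_k)-c_k(1)\|_1\le2\|Y_1-Z_1\|_2$. So for
every $k$
\[
\delta\|C_f(U_k)\|_1-2\delta^2M\ge\delta\big(\tfrac12(\gamma+\gamma_0)-o(1)\big)\ge h\ge|f(U_k)| .
\]
By~\eqref{eq:zero} and Lemma~\ref{lem:crit} the list is not $\delta$-tolerant.
\end{proof}

\subsection{Construction of tolerant lists}

For the upper bound we must handle every $Z$, including those with a few very
large eigenvalues, to which Lemma~\ref{lem:free} does not apply.

Let $0<\eta<1/4$. An \emph{$\eta$-splitting} of $X\in\isun$ is a decomposition
$X=A+X'$ in which $A,X'\in\isun$ are nondecreasing functions of $X$,
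$\eta\|A\|^2\le\|A\|_2^2$, and $X'$ is a scalar matrix plus a matrix of rank at most
$2\eta N$. Such a splitting always exists. If $x_1\ge\dots\ge x_N$ are the
eigenvalues of $X$ and $r=\lceil\eta N\rceil$, move each eigenvalue to the nearest
point of $[x_{N+1-r},x_r]$ and subtract the mean to obtain $A$. Both extreme
eigenvalues of $A$ then have multiplicity at least $\eta N$.

We state the result for a class of dipoles, as the next section requires.

\begin{prop}\label{prop:upper}
Assume~\eqref{hyp:regime}, let $\gamma_0>0$, and for each term of the sequence let
$\mathcal D\subset\isun\setminus\{0\}$. Suppose that for every small enough
$\eta>0$, from some term on, each $\mu\in\mathcal D$ has an $\eta$-splitting
$\mu=B+\mu'$ with $B=0$ or $\Gamma(B)\le\gamma_0+\eta$. Then there is a list of
length at most $N^2\exp\big((\frac12\gamma_0^2+o(1))N^2\delta^2\big)$ that is
$\delta$-tolerant for all $\mu\in\mathcal D$.
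\end{prop}

The upper bound in Theorem~\ref{thm:dep} is the case $\mathcal D=\{\mu\}$, with
$B=\mu$, $\mu'=0$ and $\eta\le K^{-2}$.

\begin{proof}
Fix $\gamma>\gamma_0$, and then a small $\eta$ such that
\begin{equation}\label{eq:eta}
\frac{\gamma_0+4\eta}{1-\eta}+4e^{34}\sqrt\eta<\gamma .
\end{equation}
Put $h=\gamma\delta$ and $\Lambda=N^2h^2$. It suffices to find a list of length at
most $N^2e^{(1/2+3\eta)\Lambda}$. Let $p$ be the least even integer $\ge\Lambda/10$.
Take $Z\ne0$ and $\mu\in\mathcal D$, and set
\[
f=f_{Z,\mu},\qquad M=\max|f|,\qquad Q=\|f\|_{L^p}>0 .
\]
We will exhibit a set of controlled measure and complexity on
which~\eqref{eq:nozero} holds.

\emph{Step 1: moments.} By (F4) with $k=p/2$,
$M^2\le e(1+d/k)Q^2\le e(1+20/h^2)Q^2$, so that
\begin{equation}\label{eq:MQ}
hM\le8Q .
\end{equation}
By the Paley--Zygmund inequality for $f^p$, (F2) and $\log81<5$,
\begin{equation}\label{eq:PZ}
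\PP(|f|\ge Q/2)\ge\tfrac12\,81^{-p}\ge e^{-\Lambda/2}.
\end{equation}

\emph{Step 2: splitting.} Take an $\eta$-splitting $Z=A+Z'$ and the splitting
$\mu=B+\mu'$ of the hypothesis. Let $L=\|A\|_2\|B\|_2$, $\bar A=A/\|A\|_2$ and
$\bar B=B/\|B\|_2$, with $\bar A=\bar B=0$ if $L=0$. Then
\[
f=Lu+g_1+g_2,\qquad u=f_{\bar A,\bar B},\quad g_1=f_{Z',\mu},\quad g_2=f_{A,\mu'} .
\]
The matrices $A$ and $Z'$ have zero trace and similarly ordered eigenvalues in a
common basis. Hence $\tau(AZ')\ge0$, and likewise $\tau(B\mu')\ge0$, so
\begin{equation}\label{eq:corr}
\tau(ZA)\,\tau(\mu B)\ge L^2 .
\end{equation}
For each $j$, the sums of the $j$ largest eigenvalues of $A$ and of $Z'$ are
nonnegative and add up to the corresponding sum for $Z$. Thus $A$ and $Z'$ are
majorized by $Z$, and are convex combinations of unitary conjugates of $Z$. The
same holds for $\mu'$ and $\mu$. It follows that $g_1$ and $g_2$ are averages of
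two-sided translates of $f$, whence
\begin{equation}\label{eq:gj}
\|g_j\|_{L^p}\le Q,\qquad\max|g_j|\le M\qquad(j=1,2).
\end{equation}

\emph{Step 3: the gradients of $g_1$ and $g_2$.} Let
\[
E_1=\{U\ |\ P_{1/N^2}(g_1^p+g_2^p)(U)\le e^{20p}Q^p\}.
\]
By~\eqref{eq:gj} and Markov's inequality, $\PP(E_1)\ge1-2e^{-2\Lambda}$. Let $U\in E_1$
and $\operatorname{dist}(U,V)\le2h$. Since $g_j=e^2P_{1/N^2}g_j$ and
$\Lambda/(p-1)\le11$, (F3) applied to $|g_j|$ gives $|g_j(V)|\le e^{33}Q$.

The matrix $X=\operatorname{sign}C_{g_j}(U)$ has rank at most $4\eta N$, so
$\|X\|_2\le2\sqrt\eta$. With $s=h/\sqrt\eta$ the last bound therefore applies both to
$V=U$ and to $V=Ue^{is(X-\tau(X)I_N)}$. Taylor's formula and~\eqref{eq:bern} give
$s\|C_{g_j}(U)\|_1\le2e^{33}Q+2s^2M$. By~\eqref{eq:MQ},
\begin{equation}\label{eq:spike}
h\|C_{g_j}(U)\|_1\le\sqrt\eta\,(2e^{33}+16h/\eta)\,Q\le e^{34}\sqrt\eta\,Q
\qquad(U\in E_1).
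\end{equation}

\emph{Step 4: the gradient of $u$.} We have $\|\bar A\|\|\bar B\|\le1/\eta$, so
$\|C_u\|\le2/\eta$. Fix a real polynomial $q$ with $|x|\le q(x)\le|x|+\eta$ on
$[-2/\eta,2/\eta]$, and let
\[
E_2=\{U\ |\ \tau\big(q(C_u(U))\big)\le\gamma_0+4\eta\}.
\]
On $E_2$ we have $\|C_u\|_1\le\gamma_0+4\eta$. By Lemma~\ref{lem:free} and the
hypothesis, $\EE\|C_u\|_1\le\gamma_0+2\eta$. Hence $\PP(E_2)\ge1-e^{-\kappa N^2}$
by (F1).

\emph{Step 5: large values of $f$.} Let $\lambda=\max\big(Q/2,(1-\eta)hL\big)$ and
$E_3=\{f^2\ge\lambda^2\}$. We claim that
\begin{equation}\label{eq:large}
\PP(E_3)\ge2\theta,\qquad\text{where }\theta=\frac{\eta^2}{400}\,e^{-(1/2+2\eta)\Lambda}.
\end{equation}
If $\lambda=Q/2$ this follows from~\eqref{eq:PZ}. Otherwise $L>0$ and $Q\le2hL$, so
$M\le16L$ by~\eqref{eq:MQ}. In this case we push a set of measure bounded below
along the gradient flow of $u$.

By~\eqref{eq:schur}, \eqref{eq:eigen} and~\eqref{eq:corr}, the function
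$\tau(C_fC_u)$ has mean at least $2L$. By~\eqref{eq:bern} it is at most
$4M/\eta\le64L/\eta$. It is therefore at least $(2-\eta)L$ with probability at least
$\eta^2/64$. Next, $\|C_u\|_2^2\le2+\eta$ with probability $1-o(1)$,
by~\eqref{eq:eigen} and (F1). Finally $|u|\le\eta h$ with probability $1-o(1)$,
because $\EE u^2=1/d$ and $\Lambda\to\infty$. Hence there are a sign $\sigma$ and a
set $\Omega$ of measure at least $\eta^2/200$ on which
\[
\sigma f\ge0,\qquad\tau(C_fC_u)\ge(2-\eta)L,\qquad\|C_u\|_2^2\le2+\eta,\qquad|u|\le\eta h .
\]
Let $\Phi_s$ be the flow of $\dot U=i\sigma UC_u(U)$. Along it
$\sigma\dot f=\tau(C_fC_u)$ and $\|\dot C_u\|\le8/\eta^2$, so by~\eqref{eq:bern}
\[
|\ddot f|\le\|\dot C_f\|_1\|C_u\|+\|C_f\|_1\|\dot C_u\|\le32M/\eta^2 .
\]
In the same way $\sigma\dot u=\|C_u\|_2^2$ and $|\ddot u|\le32/\eta^2$, since
$|u|\le1$. For $U\in\Omega$ and $0\le s\le h/2$ we obtain
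\begin{align*}
\sigma f(\Phi_{h/2}U)&\ge(1-\eta/2)hL-64h^2L/\eta^2\ge(1-\eta)hL,\\
\sigma u(\Phi_sU)&\le\eta h+(2+\eta)s+16s^2/\eta^2\le2s+2\eta h .
\end{align*}
The first line shows that $\Phi_{h/2}(\Omega)\subset E_3$. The vector field has
divergence $\sigma\Delta u=-2N^2\sigma u$. By the second line, the Jacobian of the
diffeomorphism $\Phi_{h/2}$ at $U\in\Omega$ is
\[
\exp\Big(-2N^2\int_0^{h/2}\sigma u(\Phi_sU)\,ds\Big)\ge e^{-(1/2+2\eta)\Lambda}.
\]
This proves~\eqref{eq:large}.

\emph{Step 6: choice of the list.} Since $2e^{-2\Lambda}+e^{-\kappa N^2}\le\theta$,
the set $E=E_1\cap E_2\cap E_3$ has measure at least $\theta$. On $E$,
by~\eqref{eq:MQ}, \eqref{eq:spike} and~\eqref{eq:eta},
\begin{align*}
\delta\|C_f\|_1+2\delta^2M
&\le\frac1\gamma\Big((\gamma_0+4\eta)hL+2e^{34}\sqrt\eta\,Q+16\delta Q\Big)\\
&\le\frac\lambda\gamma\Big(\frac{\gamma_0+4\eta}{1-\eta}+4e^{34}\sqrt\eta+32\delta\Big)
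<\lambda\le|f| .
\end{align*}
Thus $f$ has no zero in $\Ball(U,\delta)$ when $U\in E$.

For fixed $U$, the three inequalities that define $E$ are polynomial, of degree at
most $2p$, in the $7d+2$ real parameters
$(Z,\mu,Z',\mu',A,\bar A,\bar B,Q,\lambda)$. Neither $p$, $q$ nor $\theta$ depends on
$Z$ or $\mu$. By (F5), a single list of length
\[
O\big(N^2(\log p)\,\theta^{-1}\log\theta^{-1}\big)\le N^2e^{(1/2+3\eta)\Lambda}
\]
meets the sets $E$ of all pairs $(Z,\mu)$. By Lemma~\ref{lem:crit} it is
$\delta$-tolerant for every $\mu\in\mathcal D$.
\end{proof}

\section{Dipole independent way-points}

We turn to lists that must serve for every dipole, with no restriction on its
spectrum or its entries. To leading order in the exponent, they need be no longer
than the list required by the single known dipole $S$.

\begin{thm}\label{thm:indep}
Under assumption~\eqref{hyp:regime},
\[
m_N(\delta)=N^2\exp\Big(\Big(\frac8{\pi^2}+o(1)\Big)N^2\delta^2\Big),
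\]
and the same formula holds for $m(S,\delta)$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:free}, $\Gamma(S)\to4/\pi$. Theorem~\ref{thm:dep} then gives the
formula for $m(S,\delta)$, which is a lower bound for $m_N(\delta)$. For the upper
bound, take any $\eta$-splitting $\mu=B+\mu'$ of any dipole. If $B\ne0$,
Lemma~\ref{lem:free} with $K=\eta^{-1/2}$ gives $\Gamma(B)\le4/\pi+\eta$ for large
$N$, uniformly in $\mu$. So Proposition~\ref{prop:upper} applies with
$\mathcal D=\isun\setminus\{0\}$ and $\gamma_0=4/\pi$.
\end{proof}

\begin{rem}
By monotonicity the formula can be inverted. If $m/N^2\to\infty$ and
$\log m=o(N^2)$, the supremum of the tolerances that $m$ dipole independent
way-points can have is
\[
\Big(\frac{\pi}{2\sqrt2}+o(1)\Big)\frac{\sqrt{\log(m/N^2)}}{N}.
\]
\end{rem}

Together with Theorem~\ref{thm:threshold}, this yields an estimate that needs no
asymptotic hypothesis.

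\begin{thm}\label{thm:uniform}
There are absolute constants $c,C>0$ such that, for all $N\ge2$ and
$0\le\delta<\pi/4$,
\[
c\,N^2(\cos2\delta)^{-cN^2}\le m(S,\delta)\le m_N(\delta)\le C\,N^2(\cos2\delta)^{-CN^2}.
\]
\end{thm}

\begin{proof}
Let $\ell=-\log\cos2\delta$, and let $m$ stand for either of the two lengths. Since
$1/2<8/\pi^2<1$, Theorem~\ref{thm:indep} provides $\delta_0\in(0,\pi/4)$ and $R\ge1$
such that
\begin{equation}\label{eq:middle}
N^2e^{N^2\delta^2/2}\le m\le N^2e^{N^2\delta^2}\qquad\text{for }R/N\le\delta\le\delta_0 .
\end{equation}
Choose $\delta_1\in(\delta_0,\pi/4)$ such that $\tan2\delta\ge e^{(1+\ell)/2}$ and
$1+2\pi/(\pi/4-\delta)\le e^{2\ell}$ for $\delta\ge\delta_1$. In that range,
\eqref{eq:threshold} and $n(n+1)\ge N^2/5$ give
\[
\frac{N^2\ell}{20}\,e^{N^2\ell/20}\le e^{N^2\ell/10}\le m\le e^{2N^2\ell},
\]
which suffices because $\ell$ is bounded below there.

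On $[0,\delta_1]$ the quantities $\ell$ and $\delta^2$ are comparable. Suppose that
$N\ge R/\delta_0$. The range $R/N\le\delta\le\delta_0$ is covered
by~\eqref{eq:middle}. For $\delta_0\le\delta\le\delta_1$ use monotonicity, with the
lower bound at $\delta_0$ and the upper bound at $\delta_1$. For $\delta\le R/N$ the
product $N^2\ell$ is bounded, and $N^2-1\le m\le m_N(R/N)\le e^{R^2}N^2$. For the
finitely many $N<R/\delta_0$ it is enough that $N^2-1\le m\le m_N(\delta_1)<\infty$.
\end{proof}

\begin{rem}
The matrix $S$ is real and diagonal. Theorems~\ref{thm:threshold},
\ref{thm:indep} and~\ref{thm:uniform} therefore remain true if, as in~\cite{HRT},
only real symmetric dipoles are admitted.
\end{rem}

\section{Conclusion and discussion}

We have measured the accuracy that the way-point criterion of~\cite{HRT} requires.
A list valid for all dipoles exists for any guaranteed worst-case fidelity above
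$1/2$, in any dimension, but at a fixed fidelity below $1$ its length is
exponential in $N^2$. By Theorem~\ref{thm:uniform}, such a list can have length
$O(N^2)$ if and only if the infidelity $\sin^2\delta$ is $O(N^{-2})$, and polynomial
length if and only if it is $O(N^{-2}\log N)$. In the
regime~\eqref{hyp:regime}, knowing a dipole with bounded ratio $\|\mu\|/\|\mu\|_2$
changes only the constant in the exponent, from $8/\pi^2$ to $\Gamma(\mu)^2/2$.

Two questions are left open. The lists of Proposition~\ref{prop:upper} come from
random sampling through (F5), and we have no explicit lists of comparable length.
Also, by Remark~\ref{rem:scope}, a criterion that used
equation~\eqref{eq:schr} between the visits might need fewer way-points; we do not
know whether it could avoid exponential growth at a fixed accuracy.

\end{document}
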